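# Sharp dimension-free approximation of hard uncertain convex inequalities over polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constraints that are convex in the uncertain parameters are intractable in general. Roos, den Hertog, Ben-Tal, de Ruiter and Zhen gave a safe approximation for polyhedral uncertainty, without a bound on its conservatism. We consider bounded uncertainty sets described by $q$ equations in $L$ nonnegative variables, and a hierarchy whose first level is their approximation and whose level $t$ has $\binom{L+t}{t}$ perspective constraints. We prove that level $t$ accepts every solution that stays robust when the set is enlarged by the factor $1+(q-1)/t$ about an explicit center. This factor depends neither on the dimension of the set nor on the convex function, and it is the exact worst case for every $q$ and $t$.

We also study all safe approximations that access the function only through $N$ evaluations of its perspective. For fixed $q>t$, a factor below $q/t$ requires $N=\Omega(L^{t+1})$ in the worst case. For $L\ge 2q$ and $N$ at least a constant times $L^6$, the best worst-case factor has order $1+q\ln(L/q)/\ln N$, if the time spent on preprocessing the set is not counted.

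## 1 Introduction

Robust Optimization asks that a constraint hold for every parameter value in a given uncertainty set (Ben-Tal et al., 2009). If the constraint is concave in the parameters, duality usually gives an exact and tractable robust counterpart (Ben-Tal et al., 2015). If it is convex in them, even checking feasibility is a convex maximization problem, and one has to settle for a safe approximation.

Roos et al. (2019) construct such an approximation for a general closed convex function and a polyhedron $\{\zeta\in\mathbb R^L_+\mid D\zeta=d\}$ with $q$ equations. Their main result, Theorem 3 in their paper, is a sufficient condition for robust feasibility, and they assess its quality numerically. Bertsimas et al. (2023) treat general convex uncertainty sets by extending the Reformulation-Linearization Technique (RLT). Tawarmalani (2024) gives finitely convergent hierarchies for the underlying nonconvex problems. In the language of tensor products of cones, Aubrun et al. (2025) prove convergence of an RLT-type hierarchy, and Zeiss et al. (2026) give error bounds whose constants depend on the convex bodies involved.

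More is known about conservatism under additional structure. Leclère (2026) characterizes when affine decision rules are universally exact for two-stage linear problems, and El Housni et al. (2021) obtain polylogarithmic guarantees for packing polytopes with nonnegative data. For symmetric sets (Barvinok, 2014) and zonotopes (Eisenbrand et al., 2026), polynomially many scenarios suffice if the set is enlarged by roughly the square root of its dimension.

For a general polytope of dimension $m=L-q$ and a general convex function, the best polynomial-size guarantee we know is an enlargement by $O(m/\ln m)$. It follows from Naszódi (2019); see also Eisenbrand et al. (2026). For general centered convex bodies this order cannot be improved (Huang and Rudelson, 2026).

In this paper, we show that for polytopes the dimension can be replaced by the number of equations. We extend the approximation of Roos et al. (2019) to a hierarchy and prove that the worst-case enlargement factor of level $t$ is exactly

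$$1+\frac{q-1}{t}.$$

In particular, their own approximation has worst-case factor $q$, and level $t$ divides its excess over $1$ by $t$. The hierarchy itself follows the product construction of Handelman (1988) and Sherali and Adams (1990). Our contribution is the guarantee, which rests on an exact integral identity over a $q$-dimensional cone. The gain over bounds in terms of dimension is largest when $q$ is much smaller than $L$, as for transportation polytopes or for distributions on many scenarios with few moment conditions. For boxes, the specialized bounds above remain better.

Additionally, we compare the hierarchy with every safe approximation that uses the constraint function only through evaluations. For fixed $q>t$ and growing $L$, no such approximation of size $o(L^{t+1})$ improves the worst-case factor of level $t$ by as much as $1$. We also determine the optimal factor for size $N$ up to absolute constants, for all $L\ge 2q$ and all $N$ above a fixed polynomial in $L$.

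Section 2 contains the integral identity, the safe approximation and the optimality results. Section 3 derives error bounds for common constraints and covers adjustable ones. Section 4 concludes, and the appendices contain the proof of Theorem 4.

**Notation.** For a closed proper convex function $f$, the expression $\tau f(z/\tau)$ with $\tau\ge0$ denotes its perspective. At $\tau=0$ this is the recession function $f_\infty(z)$. The perspective is convex and positively homogeneous in $(\tau,z)$, and vanishes at $(0,0)$ (Rockafellar, 1970, Section 8).

For a vector $\alpha$ of nonnegative integers we write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\zeta^\alpha=\prod_i\zeta_i^{\alpha_i}$. The rising factorial is $(k)_t=k(k+1)\cdots(k+t-1)$, with $(k)_0=1$. The $i$-th column of $D$ is $D_i$, and $e_i$ is the $i$-th unit vector.

## 2 The Robust Counterpart

### 2.1 Polynomial Weights on the Uncertainty Set

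We study the constraint

$$f\big(A(x)\zeta+b(x)\big)\le 0\qquad\forall\zeta\in U, \tag{P}$$

where $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, the maps $A:\mathbb R^n\to\mathbb R^{p\times L}$ and $b:\mathbb R^n\to\mathbb R^p$ are affine, and

$$U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\},\qquad D\in\mathbb R^{q\times L}.$$

We call $U$ a *standard polytope* if it is bounded, it contains a strictly positive vector, and $D$ has rank $q$. For a nonempty bounded $U\ne\{0\}$, the last two properties are obtained by deleting the coordinates that vanish on $U$ and then the redundant equations. This increases neither $q$ nor $L$.

For $c\in U$ and $\rho\ge1$, let

$$U_\rho=c+\rho(U-c).$$

Adapting the terminology of Ben-Tal et al. (2009), we say that a safe approximation has *tightness factor* $\rho$ if, for some $c\in U$ independent of $f$, $A$ and $b$, it accepts every $x$ that satisfies the constraint for all $\zeta\in U_\rho$. When an objective is optimized over $x$, the value obtained then lies between the robust values for $U$ and for $U_\rho$. Our upper bounds use particular centers, and our lower bounds hold for every center.

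The analysis takes place on the cone

$$\Lambda=\{\lambda\in\mathbb R^q\mid D^\top\lambda\ge0\}.$$

Let $U$ be a standard polytope and write $s=D^\top\lambda$. Then

$$\zeta^\top s=d^\top\lambda\qquad\forall\zeta\in U. \tag{1}$$

Since $U$ is bounded, LP duality gives a $\lambda$ with $D^\top\lambda\ge\mathbf 1$. Hence $\Lambda$ has nonempty interior and no $D_i$ is zero. Taking $\zeta>0$ in (1) and using $\operatorname{rank}D=q$ shows that $d^\top\lambda>0$ on $\Lambda\setminus\{0\}$. Therefore $e^{-d^\top\lambda}$ decays exponentially on $\Lambda$, and all integrals below converge.

Let $\mu$ be the measure $e^{-d^\top\lambda}\,\mathrm d\lambda$ on $\Lambda$. Let $m_i$ be the number of columns of $D$ that are positive multiples of $D_i$. On the face $\{\lambda\in\Lambda\mid D_i^\top\lambda=0\}$, let $\mu_i$ be the measure with density

$$\frac{e^{-d^\top\lambda}}{m_i\|D_i\|_2}$$

with respect to $(q-1)$-dimensional volume. It is zero unless the face is a facet. For $q=1$ the face is $\{0\}$ and has volume one.

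For each multi-index $\gamma$, define $Z_\gamma>0$ and $v_\gamma\in\mathbb R^L$ by

$$Z_\gamma=\int s^\gamma\,\mathrm d\mu,\qquad (v_\gamma)_i=\frac1{Z_\gamma}\left(\int\partial_i s^\gamma\,\mathrm d\mu+\int s^\gamma\,\mathrm d\mu_i\right). \tag{2}$$

Here $\partial_i$ differentiates with respect to $s_i$, before $s=D^\top\lambda$ is substituted.

**Lemma 1.** *Let $U$ be a standard polytope. Then $v_\gamma\in U$ for every $\gamma$. Moreover, let $t\ge1$, $k=q+|\gamma|$ and $\zeta\in U$. The nonnegative numbers*

$$\pi_\beta(\zeta\mid\gamma)=\frac{t!}{\beta!}\,\frac{Z_{\gamma+\beta}}{(k)_t\,Z_\gamma}\,\zeta^\beta,\qquad|\beta|=t,$$

*satisfy*

$$\sum_{|\beta|=t}\pi_\beta(\zeta\mid\gamma)=1,\qquad\sum_{|\beta|=t}\pi_\beta(\zeta\mid\gamma)\,v_{\gamma+\beta}=\frac{t\,\zeta+(k-1)\,v_\gamma}{t+k-1}. \tag{3}$$

*Proof.* Clearly $v_\gamma\ge0$. Each facet of $\Lambda$ has outward unit normal $-D_i/\|D_i\|_2$ for some $i$, and exactly $m_i$ columns define that facet. Apply the divergence theorem on the intersection of $\Lambda$ with a ball, and let the radius tend to infinity. This gives

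$$\sum_iD_i\int\partial_is^\gamma\,\mathrm d\mu-Z_\gamma d=\int_\Lambda\nabla_\lambda\big(s^\gamma e^{-d^\top\lambda}\big)\,\mathrm d\lambda=-\sum_iD_i\int s^\gamma\,\mathrm d\mu_i .$$

Thus $Dv_\gamma=d$, and $v_\gamma\in U$.

Next let $g$ be a homogeneous polynomial of degree $j$ in $\lambda$. By scaling,

$$\int_\Lambda g\,e^{-\kappa d^\top\lambda}\,\mathrm d\lambda=\kappa^{-(q+j)}\int g\,\mathrm d\mu\qquad\forall\kappa>0.$$

The same holds on each facet with $q-1$ in place of $q$. Differentiating $t$ times at $\kappa=1$ yields

$$\int g\,(d^\top\lambda)^t\,\mathrm d\mu=(q+j)_t\int g\,\mathrm d\mu,\qquad\int g\,(d^\top\lambda)^t\,\mathrm d\mu_i=(q+j-1)_t\int g\,\mathrm d\mu_i. \tag{4}$$

The multinomial theorem gives the following identity of polynomials in $s$:

$$\sum_{|\beta|=t}\frac{t!}{\beta!}\zeta^\beta s^{\gamma+\beta}=s^\gamma(\zeta^\top s)^t. \tag{5}$$

Integrating (5) against $\mu$ and using (1) and (4) proves the first part of (3). Using both (5) and its derivative in $s_i$, we also find

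$$\begin{aligned}
\sum_{|\beta|=t}\frac{t!}{\beta!}\zeta^\beta Z_{\gamma+\beta}(v_{\gamma+\beta})_i
&=t\zeta_i\int s^\gamma(d^\top\lambda)^{t-1}\mathrm d\mu+\int(\partial_is^\gamma)(d^\top\lambda)^t\mathrm d\mu+\int s^\gamma(d^\top\lambda)^t\mathrm d\mu_i\\
&=t\,(k)_{t-1}Z_\gamma\,\zeta_i+(k-1)_tZ_\gamma\,(v_\gamma)_i .
\end{aligned}$$

The last two integrals receive the same factor $(k-1)_t$ from (4), because one has lost a degree and the other a dimension. Finally, divide by $(k)_tZ_\gamma$ and use $(k)_t=(t+k-1)(k)_{t-1}$ and $(k-1)_t=(k-1)(k)_{t-1}$. $\square$

For the unit simplex and $\gamma=0$, identity (3) is the classical fact that Bernstein polynomials reproduce affine functions. The integral $Z_0$, viewed as a function of $d$, is the characteristic function of the cone generated by the columns of $D$ (Vinberg, 1963). The equation $Dv_\gamma=d$ is a weighted form of Minkowski's relation between facet volumes and normals.

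### 2.2 Safe Approximation

Fix $t\ge1$. Let $u(\zeta)\in\mathbb R^q$, $r(\zeta)\in\mathbb R^q$ and $V(\zeta)\in\mathbb R^{q\times p}$ be polynomials of degree at most $t-1$, whose coefficients are auxiliary variables. Define $\sigma_\alpha$, $\tau_\alpha$ and $z_\alpha$ for $|\alpha|\le t$ by comparing coefficients in

$$\begin{aligned}
\textstyle\sum_\alpha\sigma_\alpha\zeta^\alpha&=u(\zeta)^\top(d-D\zeta),\\
\textstyle\sum_\alpha\tau_\alpha\zeta^\alpha&=1+r(\zeta)^\top(d-D\zeta),\\
\textstyle\sum_\alpha z_\alpha\zeta^\alpha&=A(x)\zeta+b(x)+V(\zeta)^\top(d-D\zeta).
\end{aligned} \tag{6}$$

These quantities are affine in $x$ and the auxiliary variables. Level $t$ of the hierarchy is the convex system

$$\sigma_\alpha+\tau_\alpha f\!\left(\frac{z_\alpha}{\tau_\alpha}\right)\le0,\qquad\tau_\alpha\ge0,\qquad|\alpha|\le t. \tag{S$_t$}$$

It has $\binom{L+t}{t}$ perspective constraints and $q(p+2)\binom{L+t-1}{t-1}$ auxiliary variables. For $t=1$ the perspective constraints read

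$$\begin{aligned}
d^\top u+(1+d^\top r)f\!\left(\frac{b(x)+V^\top d}{1+d^\top r}\right)&\le0,\\
-D_i^\top u+(-D_i^\top r)f\!\left(\frac{A_i(x)-V^\top D_i}{-D_i^\top r}\right)&\le0,\qquad i=1,\dots,L,
\end{aligned}$$

where $A_i(x)$ is the $i$-th column of $A(x)$. So $(\mathrm S_1)$ is the approximation of Roos et al. (2019, Theorem 3).

**Theorem 1.** *Let $U$ be a standard polytope with $q$ equations, let $c=v_0$ be given by (2), and let*

$$\rho_t=1+\frac{q-1}{t},\qquad t\ge1.$$

*For every closed proper convex $f$, all affine $A$ and $b$, and every $x$, each of the following statements implies the next:*

1. *$f(A(x)\zeta+b(x))\le0$ for all $\zeta\in c+\rho_t(U-c)$;*
2. *$x$ extends to a solution of $(\mathrm S_t)$;*
3. *$x$ extends to a solution of $(\mathrm S_{t+1})$;*
4. *$x$ satisfies* (P).

*Proof.* Assume statement 1. For $|\alpha|=t$, put

$$\omega_\alpha=\frac{t!}{\alpha!}\frac{Z_\alpha}{(q)_tZ_0},\qquad\hat v_\alpha=c+\rho_t(v_\alpha-c)\in U_{\rho_t}.$$

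Lemma 1 with $\gamma=0$ gives

$$\sum_{|\alpha|=t}\omega_\alpha\zeta^\alpha=1,\qquad\sum_{|\alpha|=t}\omega_\alpha\zeta^\alpha\,\hat v_\alpha=\zeta\qquad\forall\zeta\in U. \tag{7}$$

For $|\alpha|=t$ set $\sigma_\alpha=0$, $\tau_\alpha=\omega_\alpha$ and $z_\alpha=\omega_\alpha(A(x)\hat v_\alpha+b(x))$. For $|\alpha|<t$ set all three to zero. By statement 1, the inequalities in $(\mathrm S_t)$ hold.

It remains to find multipliers satisfying (6). Take $u=0$. By (7), the polynomials

$$\sum_\alpha\tau_\alpha\zeta^\alpha-1\qquad\text{and}\qquad\sum_\alpha z_\alpha\zeta^\alpha-A(x)\zeta-b(x)$$

vanish on $U$. Since $U$ contains a positive vector, they vanish on the whole affine space $\{D\zeta=d\}$. Choose affine coordinates on $\mathbb R^L$ whose first $q$ entries are $d-D\zeta$. In these coordinates, every monomial that occurs is divisible by one of the first $q$ coordinates. Factoring these out gives $r$ and $V$ of degree at most $t-1$. This proves statement 2.

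A solution of $(\mathrm S_t)$ also solves $(\mathrm S_{t+1})$, with all new coefficients equal to zero.

Finally, take a solution at any level and let $\zeta\in U$. Then $\zeta^\alpha\ge0$ and $d-D\zeta=0$. By (6) and sublinearity of the perspective,

$$f\big(A(x)\zeta+b(x)\big)\le\sum_\alpha\zeta^\alpha\,\tau_\alpha f\!\left(\frac{z_\alpha}{\tau_\alpha}\right)\le-\sum_\alpha\sigma_\alpha\zeta^\alpha=0.\qquad\square$$

The center and the integrals appear only in the analysis, and are not needed to write down or solve $(\mathrm S_t)$. As an example, a transportation polytope with $m$ sources, $m$ sinks and positive margins has dimension $(m-1)^2$, while $\rho_t=1+(2m-2)/t$.

The next result shows that the constant in Theorem 1 is exact. The extremal set is a pyramid over a cube.

**Theorem 2.** *Let $q,t\ge1$, and consider the standard polytope*

$$U=\{(\zeta_0,\dots,\zeta_{2q})\ge0\mid\zeta_0+\zeta_j+\zeta_{q+j}=1,\ j=1,\dots,q\}.$$

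*If $(\mathrm S_t)$ has tightness factor $\rho$ on $U$, about any center, then $\rho\ge1+(q-1)/t$.*

*Proof.* Take $A=I$ and $b=0$, and let $f$ be the Euclidean distance to $U_\rho$. Then $(\mathrm S_t)$ has a solution. Since $f\ge0$ and $f_\infty=\|\cdot\|_2$, every $\sigma_\alpha$ is nonpositive. Evaluating (6) at a positive point of $U$ shows that every $\sigma_\alpha$ is zero. All perspective terms therefore vanish, so $z_\alpha\in\tau_\alpha U_\rho$.

Write $z_\alpha=\tau_\alpha(c+\rho(y_\alpha-c))$ with $y_\alpha\in U$. By (6), the polynomial $\sum_\alpha\zeta^\alpha\tau_\alpha y_\alpha$ equals $c+(\zeta-c)/\rho$ on $U$. Multiply each of its terms by $(\zeta_0+\zeta_1+\zeta_{q+1})^{t-|\alpha|}$, which equals one on $U$. We obtain vectors $w_\alpha$ in the cone generated by $U$ with

$$\sum_{|\alpha|=t}\zeta^\alpha w_\alpha=\left(1-\frac1\rho\right)c+\frac\zeta\rho\qquad\forall\zeta\in U. \tag{8}$$

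Let $w^i=w_{(t-1)e_0+e_i}$. At $\zeta=e_0$, equation (8) gives $w^0=(1-1/\rho)c+e_0/\rho$. Now let $y\in U$ have $y_0=0$, substitute $\zeta=(1-\delta)e_0+\delta y$, and differentiate at $\delta=0$. This gives

$$\sum_{i=1}^{2q}y_iw^i=t\,w^0+\frac{y-e_0}{\rho}=t\left(1-\frac1\rho\right)c+\frac{(t-1)e_0+y}{\rho}. \tag{9}$$

Apply (9) to $\bar y=e_1+\dots+e_q$ and to $\bar y-e_j+e_{q+j}$, and subtract. The result is $w^j-w^{q+j}=(e_j-e_{q+j})/\rho$. Hence $w^j_j\ge1/\rho$ for $j=1,\dots,q$. Coordinate $0$ of (9) at $\bar y$ gives $\sum_{j=1}^qw^j_0\ge(t-1)/\rho$.

For $w$ in the cone generated by $U$, the mass $w_0+w_j+w_{q+j}$ does not depend on $j$. The right-hand side of (9) has mass $t$. Therefore

$$t=\sum_{j=1}^q\big(w^j_0+w^j_j+w^j_{q+j}\big)\ge\frac{t-1+q}{\rho}.\qquad\square$$

### 2.3 Alternative Approximations

Theorem 2 concerns one particular hierarchy. We now ask how much any other general-purpose construction can gain.

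Consider a system of constraints in $x$ and auxiliary variables. We call it a *black-box approximation of size $N$* if $f$ enters only through at most $N$ values $\tau_jf(z_j/\tau_j)$, where $\tau_j\ge0$ and $z_j$ are functions of the variables. These functions and the rest of the system may depend arbitrarily on $D$, $d$, $A$ and $b$, but not on $f$. Neither convexity nor efficient computability is required. The approximation is *safe* if it implies (P) for all $f$, $A$ and $b$.

This class contains $(\mathrm S_t)$, with $N=\binom{L+t}t$, and every method that imposes the constraint at a fixed list of scenarios. It excludes methods that exploit a particular representation of $f$. The following reduction adapts a known argument for membership oracles (Brieden et al., 2001; Eisenbrand et al., 2026).

**Lemma 2.** *A standard polytope $U$ has a safe black-box approximation of size $N$ with tightness factor $\rho$ about $c$ if and only if there is a set $Y\subseteq U$ with $|Y|\le N$ and*

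$$c+\frac1\rho(U-c)\subseteq\operatorname{conv}Y. \tag{10}$$

*Proof.* Given $Y$, impose the constraint at the points of $c+\rho(Y-c)$. They lie in $U_\rho$, and their convex hull contains $U$.

Conversely, take $A=I$ and $b=0$, and let $f$ be the Euclidean distance to $U_\rho$. The approximation then has a solution. Let $X$ consist of those of its points $z_j/\tau_j$, with $\tau_j>0$, that lie in $U_\rho$.

Suppose that some $\zeta\in U$ lies outside $\operatorname{conv}X$. Choose an affine $h$ with $h(\zeta)>0$ and $h\le0$ on $X$, and put $\tilde f=\max\{f,\varepsilon h\}$. Both $f$ and $\tilde f$ vanish on $X$. At the finitely many other points $z_j/\tau_j$ we have $f>0$, so the two functions agree there for small $\varepsilon>0$. For small $\varepsilon$ we also have $\tilde f_\infty=f_\infty=\|\cdot\|_2$. The same solution is thus feasible for $\tilde f$, although $\tilde f(\zeta)>0$. This contradicts safety. Hence $U\subseteq\operatorname{conv}X$, and $Y=c+(X-c)/\rho$ satisfies (10). $\square$

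**Theorem 3.** *Let $q>t\ge1$ be integers and let $1\le\rho<q/t$. There is a $\kappa>0$, depending only on $q$, $t$ and $\rho$, with the following property. If $U$ is the product of $q$ unit simplices with $K$ vertices each, so that $L=qK$, then every safe black-box approximation with tightness factor $\rho$ has size at least $\kappa L^{t+1}$.*

*Proof.* Let $Y$ satisfy (10), and define $\delta>0$ by $q/\rho=t+2q\delta$. For $I\in\{1,\dots,K\}^q$, let $\theta_I(\zeta)=\sum_{j=1}^q\zeta_{j,I_j}$. This function is nonnegative on $U$ and has maximum $q$. By (10), some $y\in Y$ has $\theta_I(y)\ge q/\rho$. All entries of $y$ are at most one, so at least $t+1$ of the entries $y_{j,I_j}$ exceed $\delta$.

In each simplex, a given $y$ has at most $1/\delta$ entries above $\delta$. It therefore serves at most $\binom q{t+1}\delta^{-(t+1)}K^{q-t-1}$ of the $K^q$ tuples $I$. Hence $|Y|\ge(\delta K)^{t+1}/\binom q{t+1}$. $\square$

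Level $t$ has size $O(L^t)$ and factor $\rho_t=q/t+1-1/t$. For fixed $q>t$, it is thus within an additive $1$ of the best worst-case factor attainable with size $o(L^{t+1})$. For $t=1$ the two bounds coincide: size $L+1$ gives the factor $q$, and any fixed smaller factor needs size $\Omega(L^2)$.

We next let $q$ grow with $L$. Let $\rho^*(q,L,N)$ be the infimum of all $\rho\ge1$ such that every standard polytope with at most $q$ equations and at most $L$ variables has a safe black-box approximation of size $N$ with tightness factor $\rho$. The following theorem is proved in Appendices A and B.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $q\ge1$, $L\ge2q$ and $N\ge CL^6$,*

$$\max\left\{1,\ \frac1{64}\,\frac{q\ln(L/q)}{\ln N}\right\}\le\rho^*(q,L,N)\le6+72\,\frac{q\ln(L/q)}{\ln N}.$$

Compared with the bound from Naszódi (2019), the dimension $L-q$ is replaced by $q\ln(L/q)$.

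The upper bound in Theorem 4 is an existence statement, and we do not bound the time needed to find its scenarios. If $L\ge q^{1+\eta}$ for a fixed $\eta>0$, however, the explicit system $(\mathrm S_t)$ with $t=\lfloor\ln N/\ln(L+1)\rfloor$ already attains the optimal order. Indeed, its size is at most $(L+1)^t\le N$, and $\ln(L/q)\ge\frac\eta{1+\eta}\ln L$.

## 3 Theoretical Applications

Throughout this section $U$ is a standard polytope.

### 3.1 Conic Quadratic, Sum-of-Max and Geometric Constraints

Fix $x$ and a finite convex $f$. Let $\varphi^*=\max_{\zeta\in U}f(A(x)\zeta+b(x))$ be the true worst-case value. Let $\varphi_t$ be the infimum of all $\eta$ for which $x$ extends to a solution of $(\mathrm S_t)$ applied to $f-\eta$. Theorem 1 gives

$$\varphi^*\le\varphi_t\le\max_{\zeta\in U}f\!\left(A(x)\zeta+b(x)+\frac{q-1}t\,A(x)(\zeta-c)\right). \tag{11}$$

Let $\Delta_2$ and $\Delta_\infty$ be the diameters of $A(x)U$ in the Euclidean norm and the maximum norm. Then (11) yields the following bounds.

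| $f(z)$ | Bound |
|---|---|
| any norm $\lVert z\rVert$ | $\varphi_t\le\big(1+\tfrac{2(q-1)}t\big)\varphi^*$ |
| $\sum_{j=1}^m\max_{k\in K_j}z_k$ | $\varphi_t\le\varphi^*+\tfrac{q-1}t\,m\Delta_\infty$ |
| $\sum_j\max\{z_j,0\}^2$ | $\sqrt{\varphi_t}\le\sqrt{\varphi^*}+\tfrac{q-1}t\Delta_2$ |
| $\log\sum_je^{z_j}$ | $\varphi_t\le\varphi^*+\tfrac{q-1}t\Delta_\infty$ |

The first row uses $\|A(x)(\zeta-c)\|\le2\varphi^*$. The second and fourth use that $f$ is Lipschitz in the maximum norm, with constants $m$ and $1$. The third uses that $\sqrt f$ is $1$-Lipschitz in the Euclidean norm.

### 3.2 Adjustable and Other Convex Constraints

Roos et al. (2019) point out two limitations of the form (P). It excludes products such as $b(x)^\top g(\zeta)$, and adjustable variables introduce a second layer of approximation. Provided the product is convex in $\zeta$, both situations are instances of

$$\forall\zeta\in U\ \ \exists y:\quad G(x,y,\zeta)\le0, \tag{12}$$

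with $G$ jointly convex in $(y,\zeta)$ for each $x$.

**Corollary 1.** *For fixed $t$, a linear program of polynomial size that depends only on $(D,d)$ yields a center $c\in U$ and at most $\binom{L+t-1}t$ scenarios $\hat v_\alpha\in U_{\rho_t}$ with the following property. For every $G$ as above, the constraints*

$$G(x,y_\alpha,\hat v_\alpha)\le0\qquad\forall\alpha, \tag{13}$$

*in the variables $x$ and $y_\alpha$ form a safe approximation of (12) with tightness factor $\rho_t$. Each solution of (13) provides a feasible polynomial decision rule of degree at most $t$.*

*Proof.* Look for $c\in U$, $\omega_\alpha\ge0$ and $w_\alpha\ge0$, for $|\alpha|=t$, such that $Dw_\alpha=\omega_\alpha d$ and

$$\sum_\alpha\omega_\alpha\zeta^\alpha=1,\qquad\sum_\alpha w_\alpha\zeta^\alpha=c+\frac{\zeta-c}{\rho_t}\qquad\text{whenever }D\zeta=d.$$

After parametrizing the affine space and comparing coefficients, this is a linear program of polynomial size. It is feasible by Lemma 1.

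If $\omega_\alpha=0$, then $w_\alpha=0$ because $U$ is bounded, and we discard $\alpha$. Otherwise put $\hat v_\alpha=c+\rho_t(w_\alpha/\omega_\alpha-c)$. These points lie in $U_{\rho_t}$, so (13) is solvable whenever (12) holds on $U_{\rho_t}$. They also satisfy (7). By Jensen's inequality, any solution of (13) makes the rule $y(\zeta)=\sum_\alpha\omega_\alpha\zeta^\alpha y_\alpha$ feasible for (12). $\square$

For $t=1$, this shows that affine decision rules have tightness factor $q$ for all constraints of the form (12), without sign conditions on the data.

## 4 Conclusions

For bounded polyhedral uncertainty, the worst-case cost of approximating a hard convex constraint can be bounded by the number of equations alone. The approximation of Roos et al. (2019) has worst-case tightness factor exactly $q$, and its extension of degree $t$ has worst-case factor exactly $1+(q-1)/t$. Among black-box approximations of size $N$, the optimal order is $1+q\ln(L/q)/\ln N$ in the range of Theorem 4.

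Three questions remain open here: the exact black-box optimum between $q/t$ and $1+(q-1)/t$ for $t\ge2$, an efficient construction of the scenarios in Theorem 4 when $L$ is close to $q$, and guarantees about a center prescribed by the modeler.

## A Proof of the Upper Bound in Theorem 4

We use the ε-net theorem in the following form (Haussler and Welzl, 1987; Komlós et al., 1992). There is an absolute constant $C_1$ such that, for $0<\delta\le1/2$, every finite family of points in a space of dimension at most $L$ has a subfamily of at most $C_1L\delta^{-1}\ln(1/\delta)$ points that meets every closed half-space containing at least a fraction $\delta$ of the family. Points are counted with multiplicity.

The use of this theorem for polytope approximation is due to Naszódi (2019), who applies it to the uniform measure on a convex body. We apply it to the points $v_\alpha$ of (2).

Let $U$ be a standard polytope with $q'\le q$ equations and $L'\le L$ variables. Fix an integer $1\le t\le q$ and put

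$$k=q'+q,\qquad\varepsilon=\frac t{t+k-1}\ge\frac t{3q},\qquad M_j=\binom{L'+j-1}j .$$

Thus $M_j$ is the number of multi-indices of degree $j$. Let $\gamma$ be uniformly distributed over those of degree $q$, and take the center $c=\mathbb E\,v_\gamma\in U$.

Given $\zeta\in U$, draw $\gamma$, then draw $\beta$ with probabilities $\pi_\beta(\zeta\mid\gamma)$, and set $\alpha=\gamma+\beta$. Write $\mathbb P_\zeta$ for the law of $\alpha$. By Lemma 1,

$$\mathbb E_\zeta\,v_\alpha=c+\varepsilon(\zeta-c). \tag{14}$$

We first compare $\mathbb P_\zeta$ with the uniform law. For $\beta\le\alpha$, the Cauchy–Schwarz inequality gives $Z_\alpha^2\le Z_{\alpha-\beta}Z_{\alpha+\beta}$. Hence, for $|\alpha|=q+t$,

$$\mathbb P_\zeta(\alpha)=\frac1{M_q}\sum_{\substack{|\beta|=t\\ \beta\le\alpha}}\frac{t!}{\beta!}\frac{\zeta^\beta Z_\alpha}{(k)_tZ_{\alpha-\beta}}\le\frac1{M_q}\sum_{|\beta|=t}\frac{t!}{\beta!}\frac{\zeta^\beta Z_{\alpha+\beta}}{(k)_tZ_\alpha}=\frac{(k+t)_t}{M_q\,(k)_t}\le\frac{2^t}{M_q}.$$

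The last equality is the first part of (3) with $\alpha$ in place of $\gamma$, and the last inequality uses $t\le k$. Moreover,

$$\frac{M_{q+t}}{M_q}=\prod_{j=1}^t\left(1+\frac{L'-1}{q+j}\right)\le\left(\frac{2L}q\right)^t .$$

Together these give

$$\mathbb P_\zeta(\alpha)\le\left(\frac{4L}q\right)^t\frac1{M_{q+t}}. \tag{15}$$

Apply the ε-net theorem to the family $(v_\alpha)_{|\alpha|=q+t}$ with $\delta=\frac t{6q}(4L/q)^{-t}$. We obtain a set $Y\subseteq U$ with

$$|Y|\le6C_1Lq\ln(24L)\,(4L/q)^t\le C_2L^3(4L/q)^t,$$

where $C_2\ge4$ is an absolute constant.

Let $h$ be a nonconstant affine function, shifted so that its minimum over $U$ is zero, and let $\zeta$ be a minimizer. By (14), $\mathbb E_\zeta\,h(v_\alpha)=(1-\varepsilon)h(c)$. If $h(c)>0$, Markov's inequality gives

$$\mathbb P_\zeta\Big(h(v_\alpha)\le(1-\varepsilon/2)\,h(c)\Big)\ge1-\frac{1-\varepsilon}{1-\varepsilon/2}\ge\frac\varepsilon2 .$$

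If $h(c)=0$, this probability is one. By (15), the half-space $\{h\le(1-\varepsilon/2)h(c)\}$ contains at least a fraction $\delta$ of the family, so it meets $Y$.

Now $(1-\varepsilon/2)h(c)$ is the minimum of $h$ over $c+\frac\varepsilon2(U-c)$. Since $h$ was arbitrary, the separation theorem gives (10) with $\rho=2/\varepsilon\le6q/t$.

Finally, let $C=C_2^2$ and $N\ge CL^6$, and choose

$$t=\min\left\{q,\left\lfloor\frac{\ln N}{2\ln(4L/q)}\right\rfloor\right\}.$$

Then $t\ge1$ because $N\ge(4L)^2$, and $|Y|\le\sqrt N\cdot\sqrt N=N$. Since $L\ge2q$, we have $\ln(4L/q)\le3\ln(L/q)$, and hence $t\ge\min\{q,\ln N/(12\ln(L/q))\}$. Therefore

$$\frac{6q}t\le6+72\,\frac{q\ln(L/q)}{\ln N},$$

and Lemma 2 completes the proof. $\square$

## B Proof of the Lower Bound in Theorem 4

Put

$$K=\lfloor L/q\rfloor\ge2,\qquad\ell=\left\lfloor\frac{7\ln N}{\ln K}\right\rfloor+1,\qquad m=\lfloor q/\ell\rfloor .$$

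We claim that $\rho^*(q,L,N)\ge m/3$, and may assume $m\ge1$.

Take nonnegative variables $\zeta_{a,j,i}$ for $a\le m$, $j\le\ell$ and $i\le K$. For each $a$, require that $\sum_i\zeta_{a,j,i}$ have the same value $W_a(\zeta)$ for all $j$. Require also that $\sum_aW_a(\zeta)=1$. This defines a standard polytope $U$ with $m(\ell-1)+1\le q$ equations and $m\ell K\le L$ variables.

Suppose that (10) holds for some $c\in U$ and $Y\subseteq U$, with $|Y|\le N$ and $1\le\rho\le m/3$. Choose $a$ with $W_a(c)\le1/m$. For $I\in\{1,\dots,K\}^\ell$, define

$$\theta_I(\zeta)=\sum_{j=1}^\ell\zeta_{a,j,I_j}-\frac{3\ell}4W_a(\zeta).$$

This function equals $\ell/4$ at a vertex of $U$, and $\theta_I(c)\ge-3\ell/(4m)$. By (10), for every $I$ there is a $y\in Y$ with

$$\theta_I(y)\ge\frac\ell{4\rho}-\left(1-\frac1\rho\right)\frac{3\ell}{4m}>0. \tag{16}$$

Now fix $y\in Y$ and draw $I$ uniformly. If $W_a(y)=0$, then $\theta_I(y)=0$. Otherwise the variables $X_j=y_{a,j,I_j}/W_a(y)$ are independent, lie in $[0,1]$ and have mean $1/K$. By convexity, $K^{X_j}\le1+(K-1)X_j$, so

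$$\mathbb E\,K^{X_j}\le2-1/K\le K^{0.6}.$$

The last inequality is checked directly for $K=2$ and $K=3$, and follows from $4^{0.6}>2$ for $K\ge4$. Markov's inequality now gives

$$\mathbb P\big(\theta_I(y)>0\big)=\mathbb P\Big(\sum_jX_j>\tfrac{3\ell}4\Big)\le K^{-0.15\ell}<\frac1N .$$

A union bound over $Y$ contradicts (16). By Lemma 2, the claim follows.

Consequently,

$$\rho^*(q,L,N)\ge\max\{1,m/3\}\ge\frac{m+1}4\ge\frac q{4\ell}.$$

Since $N\ge K\ge\sqrt{L/q}$, we have $\ell\le8\ln N/\ln K\le16\ln N/\ln(L/q)$. This gives the stated lower bound. $\square$
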